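# Sharp Damping Thresholds for Saddle Point Avoidance by a Subsampled Spectral Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified SLiSeS method for finite sums keeps each subsample for several iterations and divides the spectral step lengths computed on it by $k^{1+\delta}$. Its first-order guarantee holds for every $\delta>0$. We show that, for $C^2$ components with Lipschitz gradients and uniform sampling, a second-order guarantee holds exactly when $\delta\ge 1/2$. For such $\delta$, the method almost surely does not converge to a strict saddle at which the sampling noise excites a direction of negative curvature. For $\delta<1/2$ and distinct safeguards, any stationary point, even a global maximizer, is the limit with probability arbitrarily close to one for a suitable splitting of the objective with nondegenerate noise. We locate the critical step length, up to a constant, at $k^{-3/2}\sqrt{\log\log k}$. At saddles where the Hessians are $\beta$-Hölder and every subsample has nonzero curvature along its gradient, the threshold moves to $2\delta+\beta=1$.

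## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

where the $f_i$ are smooth, bounded from below and possibly nonconvex. For a sample $B$ of $S$ indices we write $f_B=\frac1S\sum_{i\in B}f_i$.

The SLiSeS method of Bellavia, Krejić, Krklec Jerinkić and Raydan [1] holds each sample for $m$ iterations, so that the Barzilai–Borwein coefficient [2] is computed from gradients of one function. In its modified version, the first step on a new sample has length $\tilde\gamma/k$. The other $m-1$ steps use the safeguarded spectral coefficient divided by $k^{1+\delta}$. Under a bounded variance assumption, Theorem 3.3 of [1] gives $\liminf_k\|\nabla f(x_k)\|=0$ almost surely (a.s.) for every $\delta>0$. The experiments in [1] favour $\delta=0.1$ over $\delta=1$.

For nonconvex problems it matters which stationary points can be reached. The stochastic gradient method a.s. avoids strict saddles when the noise is rich enough; see [3, 4, 5, 6], and [7] for recent work on weaker excitation and smoothness assumptions. Deterministic line searches are studied in [8], and a counterexample for stochastic subgradient descent is given in [9]. One might expect the modified SLiSeS method to inherit saddle avoidance, because its spectral step lengths are summable.

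However, step lengths that depend on the current sample introduce a bias, as is known for Polyak steps [10]. Here the bias has order $k^{-\delta}$ relative to the main step. The most general avoidance results with bias that we know are those of Raimond and Tarrès [11]. For steps of order $1/k$ they allow a bias that is square summable or $o(k^{-1/2})$; see Theorem 2.2.4 and condition (2.6) there. This corresponds to $\delta>1/2$. It does not settle smaller $\delta$, particularly since the bias is dictated by the spectral formula and cannot be chosen freely.

Our contribution is to find the exact boundary. Write the spectral step lengths as $\hat c_k\omega_k/k$, where $\hat c_k$ is the safeguarded coefficient and $\omega_k=k^{-\delta}$ in [1]. Put

$$\Lambda_k=\sqrt{\frac{\log\log(k+2)}{k}}.$$

Assume uniform sampling, $m\ge2$ and distinct safeguards. For strict saddles at which the noise excites a direction of negative curvature, we prove the following.

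| Setting | Always avoided a.s. | A limit for some splitting of $f$ |
|---|---|---|
| $C^2$ components, $\omega_k=k^{-\delta}$ | $\delta\ge1/2$ | $\delta<1/2$, with probability $\ge1-\varepsilon$ |
| $C^2$ components, general $\omega_k\to0$ | $\omega_k=o(\Lambda_k)$ | $\omega_k\ge K\Lambda_k$, with positive probability |
| $\beta$-Hölder Hessians, nonzero sampled curvatures, $\omega_k=k^{-\delta}$ | $2\delta+\beta\ge1$ | $2\delta+\beta<1$, with probability $\ge1-\varepsilon$ |

The examples exist for every objective in the class and every sample size, and they satisfy the assumptions of [1, Theorem 3.3]. The avoidance results follow from a theorem on stochastic approximation with finite sampling and steps of order $1/k$. In that setting, which is narrower than the one in [11], the theorem raises the admissible bias from $o(k^{-1/2})$ to the optimal order $o(\Lambda_k)$. It also admits much larger biases that are Hölder in the state.

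Several tools have earlier sources. The competition between a weak drift and $k^{-1/2}$ fluctuations appears in Pemantle's work on touchpoints [12]. Comparing two runs driven by common noise is the device of Jin et al. [13], and a change of measure was used to prove non-convergence by Tarrès [14]. The weighted martingale in Theorem 3.4 follows Rakhlin, Shamir and Sridharan [15].

The paper is organized as follows. Section 2 recalls the algorithm. Section 3 contains the avoidance theorems, the matching constructions and an extension to nonuniform sampling. Section 4 gives an analytic example with three components, and Section 5 concludes.

## 2 The modified SLiSeS framework

We state the method of [1, Section 3.1.2] with a general damping sequence.

**Algorithm 1: modified SLiSeS**

- **S0** Fix $x_0$, $S$, $m\ge2$, $\eta\in(0,1)$, $\tilde\gamma>0$, $0<\gamma_{\min}\le1\le\gamma_{\max}<\infty$, a summable sequence $t_k\ge0$ and a positive sequence $\omega_k\to0$. Set $k=0$.
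- **S1** If $m$ divides $k$, draw a sample $\mathcal N_k$. Otherwise set $\mathcal N_k=\mathcal N_{k-1}$. Compute $g_k=\nabla f_{\mathcal N_k}(x_k)$.
- **S2** If $m$ divides $k$, set $\gamma_k=\tilde\gamma/\max\{k,1\}$ and $\alpha_k=1$, and go to S5.
- **S3** With $s=x_k-x_{k-1}$ and $y=g_k-g_{k-1}$, set
$$c_k=\frac{\|s\|^2}{s^Ty},\qquad \hat c_k=\min\{\gamma_{\max},\max\{\gamma_{\min},c_k\}\},\qquad \gamma_k=\frac{\hat c_k\omega_k}{k}.$$
- **S4** By backtracking from $1$, find $\alpha_k\in(0,1]$ such that
$$f_{\mathcal N_k}(x_k-\alpha_k\gamma_kg_k)\le f_{\mathcal N_k}(x_k)-\eta\alpha_k\gamma_k\|g_k\|^2+t_k.$$
- **S5** Set $x_{k+1}=x_k-\alpha_k\gamma_kg_k$, increase $k$ by one and go to S1.

The denominator $\max\{k,1\}$ only makes the first step well defined. If $s^Ty=0$ we set $\hat c_k=\gamma_{\min}$. The details of the backtracking play no role, so the interpolation procedure of [1] is covered. Until Section 3.3, samples are independent and uniform, drawn either with or without replacement.

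Step S3 has one feature that drives our smooth examples. A small positive curvature gives $\hat c_k=\gamma_{\max}$, while a small negative curvature gives $\hat c_k=\gamma_{\min}$. The coefficient therefore jumps at an inflection point of the sampled function, even if that function is analytic.

## 3 Convergence analysis

We first reduce $m$ iterations to a single step. Section 3.1 then proves avoidance, Section 3.2 shows that its conditions are sharp, and Section 3.3 treats nonuniform sampling. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

**Assumption A1.** Each $f_i$ is bounded from below and twice continuously differentiable, with a Lipschitz continuous gradient.

Let $X_\ell=x_{m\ell}$, $B_\ell=\mathcal N_{m\ell}$, $\mathcal F_\ell=\sigma(B_0,\dots,B_{\ell-1})$ and $a=\tilde\gamma/m$. For $\ell\ge1$ define $\nu_\ell$ and $\bar c_\ell$ by

$$\frac{\nu_\ell}{\ell}=\sum_{j=1}^{m-1}\frac{\omega_{m\ell+j}}{m\ell+j},\qquad \frac{\nu_\ell\bar c_\ell}{\ell}=\sum_{j=1}^{m-1}\gamma_{m\ell+j}.$$

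Thus $\bar c_\ell$ is a convex combination of the coefficients $\hat c_k$ computed on $B_\ell$. If $\omega_k=k^{-\delta}$, then $\nu_\ell\asymp\ell^{-\delta}$.

**Lemma 3.1.** *Fix $D\ge1$. Let $B=B_\ell$ and $g=\nabla f_B(X_\ell)$, and suppose that $\nabla f_B$ has Lipschitz constant $L_B\le D\ell$. For large $\ell$, all line searches on $B$ accept $\alpha_k=1$, and $\|x_{m\ell+j}-X_\ell\|\le C\|g\|/\ell$ for $j\le m$. Moreover,*

$$X_{\ell+1}=X_\ell-\frac{a+\nu_\ell\bar c_\ell}{\ell}\,g+\rho_\ell,\qquad \|\rho_\ell\|\le \frac{C\nu_\ell L_B\|g\|}{\ell^2}, \tag{2}$$

$$\|X_{\ell+1}\|^2\le\|X_\ell\|^2-\frac{2(a+\nu_\ell\bar c_\ell)}{\ell}X_\ell^Tg+\frac{C}{\ell^2}\big(\|g\|^2+L_B^2\|X_\ell\|^2\big). \tag{3}$$

*The threshold on $\ell$ and the constant $C$ depend only on $D$ and the parameters in S0 other than $x_0$. The constant $C$ does not depend on $\{\omega_k\}$.*

*Proof.* For large $\ell$ we have $\omega_k\le1$, and at the spectral steps $L_B\gamma_k\le D\gamma_{\max}\omega_k\le2(1-\eta)$. By the descent lemma the unit step is accepted.

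While $B$ is held, $\gamma_k\le C/\ell$ and $\|g_{k+1}-g_k\|\le L_B\gamma_k\|g_k\|$. Hence $\|g_{m\ell+j}\|\le C\|g\|$ and $\|g_{m\ell+j}-g\|\le CL_B\|g\|/\ell$ for $j<m$. Summing the steps gives the displacement bound and (2). Expanding the square gives (3). $\Box$

At a spectral step with $g_{k-1}\ne0$, the mean value theorem gives a point $\bar x\in[x_{k-1},x_k]$ such that

$$q_k:=\frac{s^Ty}{\|s\|^2}=\frac{g_{k-1}^T\nabla^2f_B(\bar x)\,g_{k-1}}{\|g_{k-1}\|^2}. \tag{4}$$

For a stationary point $x^*$, put $H=\nabla^2f(x^*)$, $\xi_B=\nabla f_B(x^*)$ and $H_B=\nabla^2f_B(x^*)$. We use two definitions.

- The point $x^*$ is an *excited strict saddle* if $H$ has a unit eigenvector $v$ with a negative eigenvalue and $\sigma^2:=E(v^T\xi_B)^2>0$. Local maximizers are not excluded.
- For $0<\beta\le1$, the point $x^*$ is *$\beta$-regular* if the $\nabla^2f_i$ are $\beta$-Hölder near $x^*$ and $\xi_B^TH_B\xi_B\ne0$ for every sample $B$.

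### 3.1 Avoidance of strict saddles

The first theorem does not use the spectral formula. The case $b_\ell=e_\ell=0$ is the stochastic gradient method.

**Theorem 3.1.** *Let A1 hold, let $x^*$ be an excited strict saddle, and let $U$ be a closed ball centred at $x^*$. Let $X_\ell$ be any $\mathcal F_\ell$-measurable sequence such that, for large $\ell$ and whenever $X_\ell\in U$,*

$$X_{\ell+1}=X_\ell-\frac a\ell\big(\nabla f_{B_\ell}(X_\ell)+b_\ell(X_\ell,B_\ell)+e_\ell\big). \tag{5}$$

*Here $b_\ell$ is a deterministic function and $e_\ell$ is $\mathcal F_{\ell+1}$-measurable. Suppose that, for a deterministic sequence $\epsilon_\ell\to0$, all $x,y\in U$ and all $B$,*

$$\|e_\ell\|\le\epsilon_\ell\Lambda_\ell,\qquad \|b_\ell(x,B)\|\le\epsilon_\ell,\qquad \|b_\ell(x,B)-b_\ell(y,B)\|\le\epsilon_\ell(\|x-y\|+\Lambda_\ell). \tag{6}$$

*Then there is a ball $V$ centred at $x^*$ such that $P(X_\ell\in V\text{ for all large }\ell)=0$.*

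*Proof.* Let $\Pi_-$ be the orthogonal projector onto the span of the eigenvectors of $H$ with negative eigenvalues, and let $\Pi_+=I-\Pi_-$. Let $\lambda$ be the smallest modulus of a negative eigenvalue. Put

$$z=E[(v^T\xi_B)\xi_B],\qquad \kappa=\frac{\sigma^2}{2\|z\|},\qquad \Phi(y)=\|\Pi_-y\|-\kappa\|\Pi_+y\|.$$

Since $v^Tz=\sigma^2$, we have $\kappa\le1/2$ and $\Phi(z)\ge\sigma^2/2$. The function $\Phi$ is positively homogeneous and 2-Lipschitz. If $\Phi(y)\ge0$, then $\|y\|\le(2/\kappa)\|\Pi_-y\|$.

We use two small numbers $\zeta,h\in(0,1/2)$, on which the constants $C$ and $O(\cdot)$ do not depend. Choose $V\subset U$ so that $\|\nabla f_B-\xi_B\|\le\zeta$ and $\|\nabla^2f_B-H_B\|\le\zeta$ on $V$ for all $B$. We only consider times at which $\epsilon_\ell\le\zeta$ and $\Lambda_\ell$ is decreasing.

A *history* of length $T$ is a value of $(B_0,\dots,B_{T-1})$. Its *survival probability* is the conditional probability that $X_\ell\in V$ for all $\ell\ge T$.

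**Step 1: two separated runs cannot both survive.** Fix $c_1>0$. Suppose that two histories of length $T$ end at points with

$$X_T-X_T'=\rho\,(z+z'),\qquad \rho\ge c_1\Lambda_T,\qquad \|z'\|\le\sigma^2/16. \tag{7}$$

We claim that one of them has survival probability at most $2/3$, provided that $\zeta$ is small (independently of $c_1$) and $T$ is large.

Continue both histories with the same samples, and let $\Delta_\ell=X_\ell-X'_\ell$. While both runs are in $V$, (5) and (6) give

$$\Delta_{\ell+1}=\Big(I-\frac a\ell H_{B_\ell}\Big)\Delta_\ell+\frac1\ell\,O\big(\zeta\|\Delta_\ell\|+\epsilon_\ell\Lambda_\ell\big).$$

The series $\Gamma_\ell=\sum_{j\ge\ell}\frac aj(H_{B_j}-H)$ converges a.s. For large $T$, the event $\{\sup_{\ell\ge T}\|\Gamma_\ell\|\le\zeta\}$ therefore has probability at least $2/3$. Work on this event and put $Y_\ell=(I-\Gamma_\ell)\Delta_\ell$. The identity

$$(I-\Gamma_{\ell+1})\Big(I-\frac a\ell H_{B_\ell}\Big)=I-\Gamma_\ell-\frac a\ell H+\frac a\ell\Gamma_{\ell+1}H_{B_\ell}$$

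yields

$$Y_{\ell+1}=\Big(I-\frac a\ell H\Big)Y_\ell+\frac1\ell\,O\big(\zeta\|Y_\ell\|+\epsilon_\ell\Lambda_\ell\big).$$

For $\ell\ge a\|H\|$, the matrix $I-aH/\ell$ expands the range of $\Pi_-$ by at least $1+a\lambda/\ell$ and does not expand the range of $\Pi_+$. Hence

$$\Phi(Y_{\ell+1})\ge\Phi(Y_\ell)+\frac a\ell\big(\lambda\|\Pi_-Y_\ell\|-C\zeta\|Y_\ell\|-C\epsilon_\ell\Lambda_\ell\big). \tag{8}$$

For small $\zeta$, (7) gives $\Phi(Y_T)\ge c_1\sigma^2\Lambda_T/4$. Suppose that $\Phi(Y_\ell)\ge\Phi(Y_T)$. For small $\zeta$ and large $T$, each subtracted term in (8) is then at most $\lambda\|\Pi_-Y_\ell\|/4$. By induction,

$$\Phi(Y_{\ell+1})\ge\Big(1+\frac{a\lambda}{2\ell}\Big)\Phi(Y_\ell)$$

as long as both runs are in $V$. The product of these factors diverges, so one run leaves $V$. The two survival probabilities thus add up to at most $4/3$, which proves the claim.

**Step 2: separation is created often enough.** Fix a history of large length $T$, and let $T'=\lceil(1+h)T\rceil\le2T$. Let $\mathcal E$ be the set of its continuations to length $T'$ that either have $X_\ell\notin V$ for some $T\le\ell<T'$, or have survival probability at most $2/3$. We claim that

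$$P(\mathcal E\mid\mathcal F_T)\ge\frac1{16\log(T+2)}. \tag{9}$$

Put $t=\Lambda_T/\sigma$ and consider two independent continuations. The run $X'$ uses the true sampling law. The run $X$ uses independent samples from the tilted law

$$\tilde P(B)=P(B)\,(1-t\,v^T\xi_B).$$

This is a probability for large $T$, because $E\xi_B=0$.

Write $G_\ell(x,B)=\nabla f_B(x)+b_\ell(x,B)$, so that $G_\ell(x,B)=\xi_B+O(\zeta)$ on $V$. For large $T$ we have $\epsilon_\ell\Lambda_\ell\le\zeta t$ for all $\ell\ge T$. While both runs are in $V$, the conditional mean of $G_\ell(X_\ell,B_\ell)-G_\ell(X'_\ell,B'_\ell)$ is therefore

$$-tz+O(\|\Delta_\ell\|+\zeta t).$$

Let $h_\ell=\sum_{T\le j<\ell}1/j$, so that $h/2\le h_{T'}\le2h$ for large $T$. Since $\Delta_T=0$, up to the first exit from $V$ we have

$$\Delta_\ell=a\,t\,h_\ell\,z+\mathcal M_\ell+O\Big(h\max_{T\le j<\ell}\|\Delta_j\|+h\zeta t\Big). \tag{10}$$

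Here $\mathcal M$ is a martingale, stopped at that exit, with at most $T$ increments of size $O(1/T)$. As $Tt^2\to\infty$, Doob's inequality gives $\max_\ell\|\mathcal M_\ell\|\le h\zeta t$ with probability at least $1/2$ for large $T$.

Suppose that this bound holds and that both runs are in $V$ for $T\le\ell<T'$. For small $h$, (10) first gives $\max_\ell\|\Delta_\ell\|=O(ht)$, and then

$$\Delta_{T'}=a\,t\,h_{T'}\big(z+O(h+\zeta)\big).$$

Fix $h$ and $\zeta$ small enough. Then (7) holds at time $T'$ with $c_1=ah/(2\sigma)$.

By Step 1, with probability at least $1/2$ one of the two continuations lies in $\mathcal E$. So $P(\mathcal E)\ge1/4$ or $\tilde P(\mathcal E)\ge1/4$. The likelihood ratio of the tilted continuation has second moment

$$(1+t^2\sigma^2)^{T'-T}\le e^{T\Lambda_T^2}=\log(T+2).$$

The Cauchy–Schwarz inequality gives $\tilde P(\mathcal E)^2\le P(\mathcal E)\log(T+2)$, and (9) follows.

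**Step 3: conclusion.** Take $T_0$ large and $T_{j+1}=\lceil(1+h)T_j\rceil$. Then $\sum_j1/\log(T_j+2)=\infty$. By (9) and the conditional Borel–Cantelli lemma, a.s. infinitely many of the corresponding events $\mathcal E$ occur.

Fix $T$ and let $\Omega=\{X_\ell\in V\text{ for all }\ell\ge T\}$. Almost surely on $\Omega$, we obtain $P(\Omega\mid\mathcal F_{T_j})\le2/3$ for infinitely many $j$. By Lévy's zero–one law, this conditional probability tends to $1$ a.s. on $\Omega$. Hence $P(\Omega)=0$. $\Box$

**Theorem 3.2.** *Let A1 hold and let $\{x_k\}$ be generated by Algorithm 1.*

*(i) If $\omega_k=o(\Lambda_k)$, then a.s. $\{x_k\}$ does not converge to any excited strict saddle. This includes $\omega_k=k^{-\delta}$ with $\delta\ge1/2$.*

*(ii) Let $\omega_k=k^{-\delta}$ with $\delta>0$, let $0<\beta\le1$, and suppose that $2\delta+\beta\ge1$. Then a.s. $\{x_k\}$ does not converge to any $\beta$-regular excited strict saddle.*

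*Proof.* It suffices to verify (5) and (6) near each such point $x^*$. Indeed, by Lindelöf's lemma countably many of the interiors of the resulting balls $V$ cover all these points.

(i) By (2), we may take $b_\ell=0$ and $e_\ell=O(\nu_\ell)=o(\Lambda_\ell)$.

(ii) Near $x^*$, the function

$$q_B(x)=\frac{\nabla f_B(x)^T\nabla^2f_B(x)\nabla f_B(x)}{\|\nabla f_B(x)\|^2}$$

is $\beta$-Hölder and bounded away from zero. So the projection $\hat c_B(x)$ of $1/q_B(x)$ onto $[\gamma_{\min},\gamma_{\max}]$ is $\beta$-Hölder. Lemma 3.1 and (4) give $\bar c_\ell=\hat c_{B_\ell}(X_\ell)+O(\ell^{-\beta})$. Thus (5) holds with

$$b_\ell(x,B)=\frac{\nu_\ell}{a}\,\hat c_B(x)\nabla f_B(x),\qquad e_\ell=O(\ell^{-\delta-\beta}).$$

Since $\delta+\beta\ge1/2$, we have $e_\ell=o(\Lambda_\ell)$. Furthermore,

$$\|b_\ell(x,B)-b_\ell(y,B)\|\le C\ell^{-\delta}\|x-y\|^\beta\le C\ell^{-\delta}\Lambda_\ell^{\beta-1}\big(\|x-y\|+\Lambda_\ell\big).$$

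Finally, $\ell^{-\delta}\Lambda_\ell^{\beta-1}\to0$. For $\beta<1$ this follows from $\delta\ge(1-\beta)/2$, and for $\beta=1$ from $\delta>0$. $\Box$

### 3.2 Convergence to a prescribed stationary point

In this subsection $\gamma_{\min}<\gamma_{\max}$. The objective $f$ is any $C^2$ function that is bounded from below and has an $L$-Lipschitz gradient. We fix any stationary point $x^*$ and translate it to the origin. We also fix $R>0$ and consider all starting points with $\|x_0-x^*\|\le R$.

#### 3.2.1 The splitting

Form a list of $d=n(S+1)$ vectors. For each coordinate vector $\mathbf e_j$, it contains $S$ copies of $\mathbf e_j$ and one copy of $-S\mathbf e_j$. The list sums to zero. No $S$ of its members sum to zero, even with repetitions, because a cancellation in one coordinate needs at least $S+1$ terms.

Take an integer $M\ge2S$ and let $N=(2M+1)d$. Partition the indices into classes $\mathcal A$, $\mathcal C$ and $\mathcal R$, of sizes $Md$, $Md$ and $d$. Assign vectors $w_i$ to the indices so that the classes carry $M$, $M$ and one copy of the list, respectively.

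Let $\chi_0$ be smooth, compactly supported and equal to $1$ on the unit ball, and let $\bar\gamma=(\gamma_{\min}+\gamma_{\max})/2$. There are two variants.

- **Smooth variant**, labelled $\beta=0$. Set $p=2$, $\mu_0=0$ and $\psi(x)=1+\|x\|^2\chi_0(x)$.
- **Hölder variant**, for $0<\beta<1$. Set $p=1+\beta$, $\mu_0=1/\bar\gamma$ and $\psi(x)=1-\|x\|^p\chi_0(x)$.

Define

$$\phi_i(x)=\begin{cases}\frac{\mu_0}2\|x\|^2+\psi(x)\,w_i^Tx, & i\in\mathcal A,\\[3pt] \frac\mu2\|x\|^2+w_i^Tx, & i\in\mathcal C,\\[3pt] (2M+1)f(x)-\frac{M(\mu_0+\mu)}2\|x\|^2+w_i^Tx, & i\in\mathcal R.\end{cases}$$

The average of the $\phi_i$ is $f$, and $\nabla\phi_i(0)=w_i$. The function $\|x\|^pw^Tx$ is homogeneous of degree $p+1$ and smooth away from the origin. It is therefore $C^2$, with a $(p-1)$-Hölder Hessian. Let $L_{\mathcal A}$ bound the Hessians in class $\mathcal A$, and choose

$$\mu\ge\max\{6L,\ 3/a,\ SL_{\mathcal A}+2S/\gamma_{\min}\}.$$

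None of these constants depends on $M$.

If $B$ meets $\mathcal C$ but not $\mathcal R$, then $\nabla^2\phi_B\succeq(2/\gamma_{\min})I$ everywhere. For $i\in\mathcal R$ we have $\nabla^2\phi_i\preceq-(M\mu/2)I\preceq-S\mu I$. So if $B$ meets $\mathcal R$, then $\nabla^2\phi_B\preceq-(\mu/S)I\preceq-(2/\gamma_{\min})I$. By (4),

$$\bar c_\ell=\gamma_{\min}\quad\text{whenever }B_\ell\not\subset\mathcal A. \tag{11}$$

We have $L_B\le\mu$ if $B$ misses $\mathcal R$, and $L_B\le CM$ in all cases. Counting draw by draw gives

$$P(B\cap\mathcal R\ne\emptyset)\le\frac S{2M+1},\qquad P(B\subset\mathcal A)\ge4^{-S}. \tag{12}$$

We analyse Algorithm 1 on the $\phi_i$ and truncate them afterwards. The effect of the spectral coefficient is measured by

$$J_\ell(x)=E\big[(\bar c_\ell-\gamma_{\min})\,x^T\nabla\phi_{B_\ell}(x)\ \big|\ X_\ell=x,\ B_\ell\subset\mathcal A\big].$$

**Lemma 3.2.** *There are $r_0,c,C>0$, independent of $M$ and $\{\omega_k\}$, such that for large $\ell$,*

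$$J_\ell(x)\ge c\|x\|^{1+\beta}-C/\ell\quad\text{if }\|x\|\le r_0,\qquad\qquad J_\ell(x)\ge-C\big(\|x\|^2+1/\ell\big)\quad\text{for all }x.$$

*The threshold on $\ell$ does not depend on $M$.*

*Proof.* Put $r=\|x\|$. Clearly $|J_\ell(x)|\le Cr(1+r)$. Hence the second bound follows from the first. For any fixed $\bar K\ge1$, the first bound also holds when $r\le\bar K/\ell$, with $C$ depending on $\bar K$. So assume $\bar K/\ell\le r\le r_0$, and put $u=x/r$.

For $B\subset\mathcal A$ we have $\phi_B(x)=\frac{\mu_0}{2}\|x\|^2+\psi(x)w^Tx$, where $w$ is the average of the $w_i$ over $B$. Here $1/S\le\|w\|\le S$. Given $B\subset\mathcal A$, the vector $w$ has mean zero and equals each $\mathbf e_j$ with probability at least $(2d)^{-S}$. Therefore

$$E[(w^Tu)^2\mid B\subset\mathcal A]\ge(2d)^{-S}/n. \tag{13}$$

The Hessian of $\|x\|^pw^Tx$ is

$$p\,r^{p-2}\big[xw^T+wx^T+(w^Tx)\big(I+(p-2)uu^T\big)\big].$$

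Its quadratic form at $\hat w=w/\|w\|$ equals $\vartheta\,r^{p-1}w^Tu$, where

$$\vartheta=p\big(3+(p-2)(\hat w^Tu)^2\big)\in[2,6].$$

By Lemma 3.1, the iterates computed on $B$ are within $O(1/\ell)$ of $x$, and their gradients are $w+O(r)$. So (4) gives, at every spectral step on $B$,

$$q_k=\mu_0\pm r^{p-1}\big(\vartheta\,w^Tu+O(\zeta)\big),\qquad \zeta:=r_0+\bar K^{1-p}. \tag{14}$$

The sign is $+$ in the smooth variant and $-$ in the Hölder variant.

In the smooth variant, $|q_k|<1/\gamma_{\max}$ for small $r_0$. Thus $\hat c_k=\gamma_{\max}$ if $w^Tu>C\zeta$, and $\hat c_k=\gamma_{\min}$ if $w^Tu<-C\zeta$. For every $w$ it follows that

$$(\hat c_k-\bar\gamma)\,w^Tu\ge\tfrac12(\gamma_{\max}-\gamma_{\min})|w^Tu|-C\zeta.$$

In the Hölder variant, the safeguards are inactive for small $r_0$, and $\hat c_k-\bar\gamma=(\mu_0-q_k)/(\mu_0q_k)$. In both variants we conclude that

$$(\bar c_\ell-\bar\gamma)\,w^Tu\ge r^\beta\big(c\,(w^Tu)^2-C\zeta\big).$$

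Now $x^T\nabla\phi_B(x)=r\,w^Tu+O(r^2)$. Since $w$ has mean zero, we may replace $\gamma_{\min}$ by $\bar\gamma$ in the leading term of $J_\ell$. With (13) this gives

$$J_\ell(x)\ge r^{1+\beta}(c-C\zeta)-Cr^2.$$

Choose $\bar K$ large and $r_0$ small. As $\beta<1$, the first bound follows. $\Box$

Let $\Omega_\ell$ be the event that $B_0,\dots,B_{\ell-1}$ all miss $\mathcal R$.

**Lemma 3.3.** *The following hold for large $\ell$, with constants and thresholds independent of $M$ and $x_0$.*

*(a) $E[\|X_\ell\|^2\mid\Omega_\ell]\le C_1/\ell$.*

*(b) Fix $D\ge1$. If $M\le D\ell$ and $\|X_\ell\|\le r_0$, then*

$$E[\|X_{\ell+1}\|^2\mid\mathcal F_\ell]\le\Big(1+\frac C\ell\Big)\|X_\ell\|^2-\frac{c\,\nu_\ell}{\ell}\|X_\ell\|^{1+\beta}+\frac C{\ell^2}, \tag{15}$$

*where $c$ and $C$ do not depend on $\{\omega_k\}$.*

*Proof.* Write $x=X_\ell$. Let $\bar g(x)$ be the mean of $\nabla\phi_B(x)$ under the sampling law in use. From (3), (11) and $\|g\|\le S+L_B\|x\|$, the conditional mean of $\|X_{\ell+1}\|^2$ is at most

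$$\|x\|^2-\frac{2(a+\nu_\ell\gamma_{\min})}{\ell}x^T\bar g(x)-\frac{2\nu_\ell}{\ell}P(B\subset\mathcal A)J_\ell(x)+\frac C{\ell^2}\big(1+\|x\|^2EL_B^2\big). \tag{16}$$

(a) Conditioned on missing $\mathcal R$, the samples are independent and uniform on $\mathcal A\cup\mathcal C$. Then $\bar g(x)=\frac12(\mu_0+\mu)x$ and $L_B\le\mu$. Use $a\mu\ge3$, $\nu_\ell\to0$ and the second bound of Lemma 3.2. For $\ell\ge\ell_1$, with $\ell_1$ independent of $M$, (16) is at most

$$(1-2/\ell)\|x\|^2+C/\ell^2.$$

On $\Omega_{\ell_1}$, the point $X_{\ell_1}$ is bounded independently of $M$, because the gradients involved grow at most linearly. The claim follows by induction, using $(\ell-1)/\ell^2\le1/(\ell+1)$.

(b) Under the true law $\bar g=\nabla f$, so $|x^T\bar g(x)|\le L\|x\|^2$. By (12), $EL_B^2\le CM\le CD\ell$. Insert these bounds, (12) and the first bound of Lemma 3.2 in (16). $\Box$

**Lemma 3.4.** *Let $0<2\theta<\varrho\le1$ and $1\le\ell_0\le T\le\infty$. Suppose that, for $\ell_0\le\ell<T$ and whenever $\|X_\ell\|\le\ell^{-\theta}$,*

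$$E[\|X_{\ell+1}\|^2\mid\mathcal F_\ell]\le(1-1/\ell)\|X_\ell\|^2+C\ell^{-1-\varrho}.$$

*Then, with $C'$ depending only on $C$, $\theta$ and $\varrho$,*

$$P\big(\|X_\ell\|>\ell^{-\theta}\text{ for some }\ell_0\le\ell\le T\ \big|\ \mathcal F_{\ell_0}\big)\le\ell_0^{2\theta}\|X_{\ell_0}\|^2+C'\ell_0^{2\theta-\varrho}.$$

*Proof.* Put $U_\ell=\ell^{2\theta}\|X_\ell\|^2$. Since $(1+1/\ell)^{2\theta}(1-1/\ell)\le1$, we have

$$E[U_{\ell+1}\mid\mathcal F_\ell]\le U_\ell+2C\ell^{2\theta-1-\varrho}$$

while $U_\ell\le1$. Stop when $U_\ell$ first exceeds $1$, sum these inequalities and apply Markov's inequality. $\Box$

#### 3.2.2 Sharpness of the thresholds

Call $f_1,\dots,f_N$ an *admissible splitting* of $f$ if their average is $f$, they satisfy A1, each $f_i-f$ has compact support, and $E[\xi_B\xi_B^T]$ is positive definite. Such a splitting satisfies the bounded variance and similarity assumptions of [1]. If $H$ has a negative eigenvalue, it makes $x^*$ an excited strict saddle.

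**Theorem 3.3.** *Let $f$, $x^*$ and $R$ be as above, and let $\gamma_{\min}<\gamma_{\max}$. Suppose that $\omega_k=k^{-\delta}$ with $0<\delta<1/2$. For every $\varepsilon\in(0,1)$ there is an admissible splitting of $f$ such that*

$$P\big(\lim_{k\to\infty}x_k=x^*\big)\ge1-\varepsilon\qquad\text{whenever }\|x_0-x^*\|\le R.$$

*In addition, either one of the following can be arranged.*

*(i) The $f_i$ are $C^\infty$ if $f$ is.*

*(ii) If $0<\beta<1-2\delta$ and $\nabla^2f$ is $\beta$-Hölder near $x^*$, then $x^*$ is $\beta$-regular.*

*Proof.* Use the smooth variant for (i) and the Hölder variant for (ii). In both cases we can fix $\theta$ with

$$\frac{\delta}{1-\beta}<\theta<\frac12.$$

For large $M$, put $\ell_0=\lfloor\varepsilon M/S\rfloor$ and $D=2S/\varepsilon$. Then $M\le D\ell_0$, and (12) gives $P(\Omega_{\ell_0})\ge1-\varepsilon/2$.

If $\|X_\ell\|\le\ell^{-\theta}$, then

$$\nu_\ell\|X_\ell\|^{1+\beta}\ge c\,\ell^{\theta(1-\beta)-\delta}\|X_\ell\|^2,$$

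and the exponent of $\ell$ is positive. So for large $M$, (15) gives the hypothesis of Lemma 3.4 with $\varrho=1$ and $T=\infty$. Together with Lemma 3.3(a), this yields

$$P\big(\|X_\ell\|\le\ell^{-\theta}\text{ for all }\ell\ge\ell_0\big)\ge1-\frac\varepsilon2-C\ell_0^{2\theta-1},$$

with $C$ independent of $M$. Fix $M$ so that the right-hand side is at least $1-\varepsilon$. On this event $x_k\to0$, by Lemma 3.1.

It remains to truncate. The step lengths are bounded and the gradients grow at most linearly. Hence the iterates and trial points for the first $\ell_0$ samples lie in a deterministic ball. On the event above, so do all later ones. Let $\chi$ be smooth, compactly supported and equal to $1$ on a larger ball centred at the origin, and set

$$f_i=f+\chi\,(\phi_i-f).$$

On that event, the runs on the $f_i$ and on the $\phi_i$ coincide.

The $f_i$ average to $f$ and satisfy A1. Since $\xi_B$ equals each $\mathbf e_j$ with positive probability, the splitting is admissible. Property (i) is immediate. For (ii), every $\xi_B$ is nonzero by the choice of the list. Every $H_B$ is definite: it equals $\mu_0I$ if $B\subset\mathcal A$, and the other samples were treated before (11). $\Box$

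In Theorem 3.3 the number of components grows as $\varepsilon\to0$. The next result obtains positive probability with a fixed number of components, and it reaches the scale $\Lambda_k$.

**Theorem 3.4.** *Let $f$, $x^*$ and $R$ be as above, and let $\gamma_{\min}<\gamma_{\max}$. There is $K>0$ with the following property. If $\omega_k\to0$ and $\omega_k\ge K\Lambda_k$ for all large $k$, then $f$ has an admissible splitting with $N=(4S+1)(S+1)n$ such that*

$$P\big(\lim_{k\to\infty}x_k=x^*\big)>0\qquad\text{whenever }\|x_0-x^*\|\le R.$$

*The $f_i$ are $C^\infty$ if $f$ is.*

*Proof.* Use the smooth variant with $M=2S$. Let $K_1\ge1$ be a constant to be chosen. We have $\nu_\ell\ge cK\Lambda_\ell$ for large $\ell$. If $K$ is a large enough multiple of $K_1$, then (15) shows that, for large $\ell$ and $\|X_\ell\|\le K_1\Lambda_\ell$,

$$\|X_{\ell+1}\|^2\le(1-2/\ell)\|X_\ell\|^2+C/\ell^2+Z_\ell, \tag{17}$$

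where $Z_\ell=\|X_{\ell+1}\|^2-E[\|X_{\ell+1}\|^2\mid\mathcal F_\ell]$. Since $\|X_{\ell+1}-X_\ell\|\le C/\ell$, we also have $|Z_\ell|\le CK_1\Lambda_\ell/\ell$. The constants $C$ do not depend on $K_1$ or $\{\omega_k\}$.

For each large $\ell_0$, Lemma 3.3(a) and $P(\Omega_{\ell_0})>0$ show that $\|X_{\ell_0}\|^2\le2C_1/\ell_0$ with positive probability. Condition on such a history. For large $\ell_0$ it satisfies $\|X_{\ell_0}\|\le K_1\Lambda_{\ell_0}$. Let $T$ be the first later time with $\|X_T\|>K_1\Lambda_T$.

Multiply (17) by $\ell(\ell-1)$ and sum. If $T<\infty$, then

$$(T-1)(T-2)\|X_T\|^2\le(2C_1+C)T+\sum_{\ell_0\le\ell<T}\ell(\ell-1)Z_\ell .$$

For large $\ell_0$, the last sum is therefore at least $\frac14K_1^2\,T\log\log T$.

Consider the event $2^j<T\le2^{j+1}$. Up to time $2^{j+1}$, the stopped martingale has at most $2^{j+1}$ increments, each of size at most $CK_1\sqrt{2^j\log j}$. On the event in question it reaches $cK_1^2\,2^j\log j$. By Azuma's inequality, this has probability at most $j^{-cK_1^2}$.

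Choose $K_1$ so that $cK_1^2\ge2$, and then choose $K$. For large $\ell_0$, the sum of these probabilities over $j\ge\log_2\ell_0-1$ is at most $1/2$. Hence $T=\infty$ with positive probability, and then $x_k\to0$. Truncate as in Theorem 3.3. $\Box$

Taking $\omega_k=K\Lambda_k$ shows that the hypothesis $e_\ell=o(\Lambda_\ell)$ in Theorem 3.1 cannot be weakened to $e_\ell=O(\Lambda_\ell)$.

The smooth examples place inflection points of some sampled functions exactly at $x^*$. By Theorem 3.2(ii), some sampled curvature must vanish for a smooth trap to exist. Nevertheless, all nearby problems remain trapped for a long time.

**Theorem 3.5.** *In the setting of Theorem 3.3, let $\delta<\delta'<1/2$. The splitting in part (i) can be chosen, together with an integer $\ell_0$, so that the following holds. Let $0<\tau\le1$, and let $\tilde f_i$ be any $C^2$ functions with*

$$\|\nabla\tilde f_i-\nabla f_i\|\le\tau,\qquad \|\nabla^2\tilde f_i-\nabla^2f_i\|\le\tau$$

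*everywhere. If $\|x_0-x^*\|\le R$, then Algorithm 1 applied to the $\tilde f_i$ satisfies, with probability at least $1-\varepsilon$,*

$$\|X_\ell-x^*\|\le\ell^{-\delta}\qquad\text{for all }\ \ell_0\le\ell\le\tau^{-1/\delta'}.$$

*Proof.* Add the perturbations $\tilde f_i-f_i$ to the $\phi_i$, and consider only times with $\tau\le\ell^{-\delta'}$. Three points of the argument need checking.

First, (11) persists. The Hessian bounds that imply it have a margin of at least $1/\gamma_{\min}\ge\tau$.

Second, in Lemma 3.2 the gradients and curvatures acquire errors $O(\tau)$. For $r\ge\bar K(1/\ell+\tau)$, these are absorbed by the errors already present in (14) and in the expansion of $x^T\nabla\phi_B(x)$. For smaller $r$ we use the trivial bound, as before. So the lemma holds with $1/\ell$ replaced by $1/\ell+\tau$.

Third, $\bar g$ changes by at most $\tau$. This adds to (16) at most

$$\frac{C\tau\|x\|}{\ell}\le\frac{\|x\|^2}{2\ell}+\frac{C\tau^2}{\ell}.$$

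Put $\varrho=\delta+\delta'<1$. Both $\nu_\ell\tau/\ell$ and $\tau^2/\ell$ are $O(\ell^{-1-\varrho})$. Hence the two recursions in Lemma 3.3 hold with $C/\ell^2$ replaced by $C\ell^{-1-\varrho}$, and part (a) gives the bound $C_1\ell^{-\varrho}$. Now repeat the proof of Theorem 3.3 with $\delta<\theta<\varrho/2$, using Lemma 3.4 with $T=\lfloor\tau^{-1/\delta'}\rfloor$. All constants, including the truncation radius, are uniform in the perturbation. $\Box$

For $\delta=0.1$, the exponent $1/\delta'$ can be taken arbitrarily close to $10$.

### 3.3 Nonuniform sampling

In [1, Section 3.2], the $S$ indices of a sample are drawn independently, with probabilities $p_j^k$ that may depend on earlier samples. The next statement is a Kakutani-type transfer [16]. It covers the adaptive importance sampling used in the experiments of [1], for which the exponent below equals $1$.

**Theorem 3.6.** *Suppose that $p_j^k>0$ and $|p_j^k-1/N|=O(k^{-\varepsilon'})$, with a deterministic constant and $\varepsilon'>1/2$. Then Theorems 3.2 and 3.4 remain valid. Theorem 3.3 remains valid with positive probability in place of probability at least $1-\varepsilon$.*

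*Proof.* Relative to uniform sampling with replacement, the likelihood ratio of finitely many draws is a product $\prod_i(1+y_i)$. Here $y_i=Np-1>-1$, where $p$ is the probability given to the $i$th index drawn. Under the uniform law the $y_i$ are martingale differences, bounded by a deterministic square summable sequence.

The product is therefore bounded in $L^2$. It converges a.s. to a positive limit, since $\sum y_i$ and $\sum y_i^2$ converge. So the two laws of the sample sequence have the same null sets. The iterates are the same functions of the samples under both laws. $\Box$

## 4 An explicit example

The mechanism is already present with three bounded analytic components. Let $n=S=1$, $\gamma_{\min}<\gamma_{\max}$ and $\omega_k=k^{-\delta}$. With $\varphi(x)=3\sin x-\sin2x$, take

$$f_1=\varphi,\qquad f_2=-\varphi,\qquad f_3=3\cos x.$$

Then $f(x)=\cos x$, and the origin is a global maximizer. The sampled gradients there are $1$, $-1$ and $0$, so it is an excited strict saddle. For $\delta\ge1/2$, Theorem 3.2 shows that a.s. the iterates do not converge to it.

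Now let $\delta<1/2$. Near the origin, $\varphi'(x)=1+O(x^2)$ and $\varphi''(x)=5x+O(x^3)$. Take $\bar K$ large and $r_0$ small, and suppose that $\bar K/\ell\le x=X_\ell\le r_0$. All iterates computed on the next sample are then small and positive.

The component $f_1$, which pushes toward the origin, has small positive curvature and receives $\gamma_{\max}$. The component $f_2$, which pushes away, has negative curvature and receives $\gamma_{\min}$. For negative $x$ the roles are exchanged. Therefore, for $\bar K/\ell\le|x|\le r_0$,

$$E\big[\bar c_\ell\,x\,f'_{B_\ell}(x)\big]\ge\tfrac13(\gamma_{\max}-\gamma_{\min})\,|x|\,\varphi'(x)-Cx^2\ge c|x|.$$

For $|x|\le\bar K/\ell$ the same expectation is $O(1/\ell)$. Thus (3) gives (15) with $\beta=0$. For any $\theta\in(\delta,1/2)$ and large $\ell$, Lemma 3.4 yields

$$P\big(\lim_{k\to\infty}x_k=0\ \big|\ \mathcal F_\ell\big)\ge1-C\ell^{2\theta-1}\qquad\text{whenever }|X_\ell|\le\ell^{-1/2}.$$

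Fix $\ell$ for which this bound is positive. If the first $\ell$ samples all select $f_3$, then $|X_\ell|\le C(\ell)|x_0|$. So from every $x_0$ in an interval around the origin, the method converges to the global maximizer with positive probability. This applies in particular to the values $m=3$, $\delta=0.1$, $\gamma_{\min}=10^{-8}$ and $\gamma_{\max}=10^8$ of [1], for any fixed $\tilde\gamma>0$.

## 5 Conclusions

Summability of the spectral step lengths is enough for the first-order theory of the modified SLiSeS method, but it does not ensure saddle avoidance. Under A1 and uniform sampling, excited strict saddles are avoided on all problems exactly when $\delta\ge1/2$. For general damping, the critical step length has order $k^{-3/2}\sqrt{\log\log k}$. Regularity of the sampled curvature allows weaker damping, down to the line $2\delta+\beta=1$ and no further. In particular, every $\delta>0$ suffices at excited strict saddles with Lipschitz Hessians and nonzero sampled curvatures.

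The splittings in Section 3.2 are worst-case constructions, and we make no claim about how often they occur in applications. We have not determined the critical constant $K$. Nonuniform sampling with exponent $\varepsilon'\le1/2$ also remains open.
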